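\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\bH}{\mathbb H}
\newcommand{\bM}{\mathbb M}
\newcommand{\bC}{\mathbb C}
\newcommand{\E}{\mathbb E}

\title{Projection estimators of density matrices under constraints:\\ rigidity and sharp bounds in Schatten norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\cS_m$ denote the set of $m\times m$ density matrices. Xia and Koltchinskii proved that the Hilbert--Schmidt projection onto $\cS_m$ is also a nearest point in the operator norm, and deduced that a projected linear estimator of a quantum state is nearly minimax in all Schatten norms. We ask what happens when the state is known to lie in a smaller convex set $\cC$ and one projects onto $\cC$. For $m\ge3$, we show that the projection theorem holds for $\cC$ if and only if $\cC$ is a translate of the convex hull of a single unitary orbit. For states with a prescribed marginal, which include Choi matrices of quantum channels, we prove the substitute
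$$
\|\pi_{\cC}(Z)-S\|_3^3\le 4\|Z-S\|_\infty^2,\qquad S\in\cC .
$$
We then determine, up to absolute constants, the worst case error of the projection estimator from $n$ Pauli measurements, in every Schatten norm and for every rank $r\ge3$, for Choi matrices and for states with one known Pauli expectation. With $\eps=m/\sqrt n$, the operator norm error is of order $\sqrt r\,\eps\wedge\eps^{2/3}$, while the estimator that ignores the constraint has error $O(\eps)$. Imposing one correct linear constraint can thus increase the error by a factor of order $\sqrt m$. The rank free rate $\eps^{1-1/p}$ is preserved exactly for $p\le 3$.
\end{abstract}

\section{Introduction}

Let $\bM_m$ be the space of complex $m\times m$ matrices with inner product $\langle A,B\rangle=\tr(AB^*)$, and let $\bH_m$ be its real subspace of Hermitian matrices. We write $\|\cdot\|_p$ for the Schatten $p$-norm, so that $\|\cdot\|_2$ is the Hilbert--Schmidt norm and $\|\cdot\|_\infty$ is the operator norm. The states of an $m$-level quantum system form the set
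$$
\cS_m:=\{S\in\bH_m: S\succcurlyeq0,\ \tr(S)=1\},
$$
and $\cS_{r,m}$ stands for the states of rank at most $r$. For a nonempty closed convex set $\cC\subset\cS_m$, put
$$
\pi_{\cC}(Z):={\rm argmin}_{S\in\cC}\|Z-S\|_2,\qquad Z\in\bH_m .
$$

A simple way to estimate an unknown state $\rho$ is to compute an unbiased linear estimator $\hat Z$ and to report $\check\rho:=\pi_{\cS_m}(\hat Z)$. The analysis of this method by Xia and Koltchinskii \cite{XK} rests on their Theorem 7:
\begin{equation}\label{XK}
\|Z-\pi_{\cS_m}(Z)\|_\infty=\min_{S\in\cS_m}\|Z-S\|_\infty,\qquad Z\in\bH_m .
\end{equation}
It gives $\|\check\rho-\rho\|_\infty\le2\|\hat Z-\rho\|_\infty$. As a result, $\check\rho$ attains the minimax lower bounds of \cite{KX}, up to logarithmic factors, in all Schatten norms at once.

Often more is known about $\rho$. The expectation of an observable or the state of a subsystem may be given. In process tomography, $\rho$ is the Choi matrix of a channel and one of its marginals is maximally mixed. It is then natural to project onto the set $\cC$ of states that agree with this information, and the usual bounds in the Hilbert--Schmidt and trace norms remain valid. Our question is the following. \emph{For which sets $\cC$ does \eqref{XK} hold, and what is the error of the projection estimator when it fails?}

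The projection onto $\cS_m$ was used in tomography in \cite{SGS}, and the method was analyzed for several measurement schemes, under the name of projected least squares, in \cite{GKKT}. Projection onto Choi matrices was studied by Knee et al.\ \cite{Knee} and by Surawy-Stepney, Kahn, Kueng and Gu\c{t}\u{a} \cite{SKKG}. The latter paper is the closest to ours. It projects first onto $\cS_m$ and then onto the Choi matrices. The first step is controlled in the operator norm and the second only in the Hilbert--Schmidt norm, which leads to error bounds for $p=1$ and $p=2$. For measurement tomography, Zambrano, Ramos-Calderer and Kueng \cite{ZRK} project in the same distance in which the error is measured.

Several classical matrix nearness problems have one solution for all unitarily invariant norms; see \cite{NP} for a recent account. For vectors, the existence of a common minimizer of all symmetric convex functions goes back to Veinott \cite{Veinott} and Fujishige \cite{Fujishige}. Schoot Uiterkamp \cite{SU} showed that properties of this kind characterize base polyhedra of submodular functions and their relatives. We are not aware of such a characterization for matrices, or of sharp bounds with $p>2$ for projections onto states with a given marginal.

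This paper has three results. The first is a converse to \eqref{XK}. For $m\ge3$, the only sets of states with this property are translates of convex hulls of unitary orbits, and the same is true if the operator norm is replaced by any one Schatten norm with $p\ne2$ (Theorem \ref{rigid}). No symmetry of $\cC$ is assumed. It is forced by Gleason's theorem, so the large family of examples available for vectors has no matrix counterpart. The second result is a dimension free bound in the Schatten $3$-norm that takes the place of \eqref{XK} for states with a prescribed marginal (Theorem \ref{cubic}). The third gives matching upper and lower bounds on the error of the constrained projection estimator under Pauli measurements (Theorems \ref{upper} and \ref{lower}). They show that this estimator, its two-step version and the constrained least squares estimator are not minimax rate optimal for any $p>2$, even when $\cC$ is defined by a single equation.

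Below, $A\lesssim B$ means that $A\le CB$ with an absolute constant $C$, and $A\asymp B$ means that $A\lesssim B\lesssim A$. The eigenvalues of $G\in\bH_m$ are $\lambda_1(G)\ge\dots\ge\lambda_m(G)$. Functions of $G$ such as $|G|$, $\sign(G)$, $(G-\theta)_+$ and $G\wedge\theta$ are defined by the spectral calculus. The sign $\otimes$ denotes the Kronecker product.

\section{Preliminaries}

\subsection{Schatten norms and projections}

Let $h(G):=\max_{S\in\cC}\langle G,S\rangle$ be the support function of $\cC$, and let
$$
N_{\cC}(M):=\{G\in\bH_m:\langle G,M\rangle=h(G)\}
$$
be the normal cone at $M\in\cC$. It is a closed convex cone, and $M=\pi_{\cC}(Z)$ if and only if $Z-M\in N_{\cC}(M)$. All elements of $\cC$ have unit trace, so $\pm I\in N_{\cC}(M)$ and $\pi_{\cC}(Z+cI)=\pi_{\cC}(Z)$ for real $c$. We use the standard calculus of subdifferentials and normal cones \cite[Section 23]{Rock}.

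If $S\in\cS_{r,m}$ and $M\in\cS_m$, then $\Delta=M-S$ has trace zero and its quadratic form is nonnegative on $\ker S$. Hence it has at most $r$ negative eigenvalues, and
\begin{equation}\label{cone}
\|\Delta\|_1=2\tr(\Delta_-)\le 2\wedge 2\sqrt r\,\|\Delta\|_2\wedge 2r\|\Delta\|_\infty .
\end{equation}
Bounds of this type are well known, see \cite{XK,GKKT}. By \emph{interpolation} we mean the log-convexity of $p\mapsto\|\Delta\|_p^p$ and the bound $\|\Delta\|_p^p\le\|\Delta\|_1\|\Delta\|_\infty^{p-1}$.

\subsection{States with a prescribed marginal}

Let $\cA\subset\bM_m$ be a $*$-subalgebra containing $I$. The orthogonal projection $\mathcal P_{\cA}$ of $\bM_m$ onto $\cA$ is the trace preserving conditional expectation. In particular, it maps positive semidefinite matrices to positive semidefinite matrices. For $\omega\in\cS_m$, define
$$
\cS_m(\cA,\omega):=\{S\in\cS_m:\langle S,A\rangle=\langle\omega,A\rangle\text{ for all }A\in\cA\}.
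$$
The algebra $\bC I$ gives $\cS_m$ itself. The diagonal algebra with $\omega=I/m$ gives the correlation matrices, divided by $m$.

\medskip
\noindent\textbf{Example: quantum channels and one known expectation.} Let $m=dk$, where $2\le d\le k$ are powers of two, and let $\tr_2$ be the partial trace over the second factor of $\bC^d\otimes\bC^k$. The algebra $\bM_d\otimes I_k$ yields the set
$$
\cC_d:=\{S\in\cS_m:\tr_2(S)=I_d/d\}
$$
of Choi matrices of channels from $\bM_d$ to $\bM_k$. With $\sigma_3={\rm diag}(1,-1)$, the algebra spanned by $I$ and $\sigma_3\otimes I_{m/2}$ yields
$$
\cC_*:=\{S\in\cS_m:\langle S,\sigma_3\otimes I_{m/2}\rangle=0\}.
$$
Here only one expectation value of the first qubit is known. Note that $\cC_d\subset\cC_*$.

\subsection{Pauli measurements and the unconstrained estimator}\label{model}

In the statistical results, $m$ is a power of two and $E_1,\dots,E_{m^2}$ is the Pauli basis, that is, the tensor products of the $2\times2$ identity and Pauli matrices, divided by $\sqrt m$. It is an orthonormal basis of $\bM_m$. The observables $X_1,\dots,X_n$ are drawn from it independently and uniformly. Each is measured on a fresh copy of $\rho$, with outcome $Y_j\in\{\pm m^{-1/2}\}$ and $\E(Y_j|X_j)=\langle\rho,X_j\rangle$. Set
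$$
V_j:=\frac{m^2}{n}Y_jX_j,\qquad \hat Z:=\sum_{j=1}^nV_j,\qquad W:=\hat Z-\rho,\qquad \eps:=\frac m{\sqrt n}.
$$
We assume throughout that $\eps\le1$. The matrices $V_j$ are i.i.d., and
\begin{equation}\label{mom}
\E V_j=\frac\rho n,\qquad \|V_j\|_\infty=\frac mn,\qquad \E|\langle V_j,A\rangle|^2=\frac m{n^2}\|A\|_2^2,\quad A\in\bM_m .
\end{equation}
The following routine net argument avoids the logarithm in the matrix Bernstein inequality.

\begin{lemma}\label{net}
Let $(x,y)\mapsto A(x,y)\in\bM_m$ be a real bilinear map on a pair of complex Hilbert spaces whose dimensions add up to at most $N$. Suppose that $\|A(x,y)\|_2\le1$ and $\|A(x,y)\|_1\le\beta$ for unit vectors $x,y$. Then, with probability at least $1-e^{-N}$,
$$
\sup_{|x|=|y|=1}\re\langle W,A(x,y)\rangle\le7\eps\sqrt{N/m}+8\beta\eps^2N/m .
$$
\end{lemma}

\begin{proof}
Fix unit vectors $x,y$. By \eqref{mom}, $\re\langle W,A(x,y)\rangle$ is a sum of independent centered variables bounded by $2\beta\eps^2/m$, with total variance at most $\eps^2/m$. By Bernstein's inequality, it exceeds $\eps\sqrt{12N/m}+4\beta\eps^2N/m$ with probability at most $e^{-6N}$. The two unit spheres have $1/4$-nets with at most $9^{2N}\le e^{5N}$ pairs of points, and the supremum is at most twice the maximum over these pairs.
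\end{proof}

Taking $A(x,y)=xy^*$ and $N=2m$, and then using \eqref{XK}, we get that with probability at least $1-e^{-m}$
\begin{equation}\label{op}
\|W\|_\infty\le30\eps,\qquad\|\check\rho-\rho\|_\infty\le60\eps .
\end{equation}
For $\rho\in\cS_{r,m}$, \eqref{cone} and interpolation give, on the same event,
\begin{equation}\label{free}
\|\check\rho-\rho\|_p\lesssim\varphi_p(r,\eps):=r^{1/p}\eps\wedge\eps^{1-1/p},\qquad p\in[1,\infty].
\end{equation}
This is the bound of \cite[Theorem 6]{XK} without its logarithmic factor, and $\varphi_p$ is the rate in the minimax lower bounds of \cite{KX}. It will serve as our benchmark.

\section{Main Results}

Suppose it is known that $\rho\in\cC$. We consider the direct and the two-step projection estimators
$$
\check\rho_{\cC}:=\pi_{\cC}(\hat Z),\qquad\tilde\rho_{\cC}:=\pi_{\cC}(\check\rho).
$$
Their errors are described by the function
$$
\psi_p(r,\eps):=
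\begin{cases}
r^{1/p}\eps\wedge\eps^{1-1/p},&1\le p\le2,\\
r^{1/2}\eps\wedge r^{3/p-1}\eps^{2/p}\wedge\eps^{1-1/p},&2\le p\le3,\\
r^{1/2}\eps\wedge\eps^{2/3},&3\le p\le\infty .
\end{cases}
$$

\begin{theorem}\label{upper}
In the model of Section \ref{model}, let $\cC=\cS_m(\cA,\omega)$ and $\rho\in\cC\cap\cS_{r,m}$. With probability at least $1-e^{-m}$, for all $p\in[1,\infty]$,
$$
\|\check\rho_{\cC}-\rho\|_p\vee\|\tilde\rho_{\cC}-\rho\|_p\le240\,\psi_p(r,\eps).
$$
\end{theorem}

\begin{theorem}\label{lower}
There are absolute constants $c,\eps_0>0$ with the following property. In the model of Section \ref{model}, let $m=dk\ge64$ with $2\le d\le k$, let $3\le r\le m$ and let $\eps\le\eps_0$. Let $\cC$ be any closed convex set with $\cC_d\subset\cC\subset\cC_*$. Then, for every $p\in[1,\infty]$,
$$
\sup_{\rho\in\cC_d\cap\cS_{r,m}}\mathbb P_\rho\Bigl\{\|\check\rho_{\cC}-\rho\|_p\wedge\|\tilde\rho_{\cC}-\rho\|_p\ge c\,\psi_p(r,\eps)\Bigr\}\ge1-\frac{35}m .
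$$
\end{theorem}

\begin{remark}
Both theorems apply to $\cC_d$ and to $\cC_*$, so $\psi_p$ is the exact order of the worst case error for these sets. It agrees with the benchmark $\varphi_p$ if $p\le2$, and also if $p\le3$ and $r\ge1/\eps$. For every $p>2$ the ratio $\psi_p/\varphi_p$ is unbounded, since it equals $r^{1/2-1/p}$ when $r\le\eps^{-2/3}$.

For example, take $p=\infty$ and $r=m$. If the constraint is ignored, the error is $O((m^2/n)^{1/2})$. If it is imposed, the worst case error is of order $(m^2/n)^{1/3}$ for $m^2/\eps_0^2\le n\le m^5$. For larger $n$ it is of order $\sqrt m\,(m^2/n)^{1/2}$, the same as the Hilbert--Schmidt error. The least favorable state depends on $n$. We have not tried to optimize the constants.
\end{remark}

The next two theorems are deterministic, and $m$ need not be a power of two in them. The first shows that the argument of \cite{XK} is available for very few sets. For $\sigma\in\cS_m$, let $\mathcal O(\sigma)$ be the convex hull of $\{U\sigma U^*:U\text{ unitary}\}$. Equivalently, it is the set of states whose spectrum is majorized by that of $\sigma$.

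\begin{theorem}\label{rigid}
Let $m\ge3$ and let $\cC\subset\cS_m$ be nonempty, closed and convex. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $p\in[1,\infty]$, $p\ne2$, we have $\|Z-\pi_{\cC}(Z)\|_p=\min_{S\in\cC}\|Z-S\|_p$ for all $Z\in\bH_m$.
\item[(ii)] The same holds for every unitarily invariant norm.
\item[(iii)] $\cC=(1-\delta)\mathcal O(\sigma)+\delta\omega$ for some $\sigma,\omega\in\cS_m$ and $\delta\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{remark}
A pure state $\sigma$ and $\omega=I/m$ give the sets $\cS_{m,\delta}$ that were used in \cite{XK} for estimation in relative entropy. A set as in (iii) is either a point or has full dimension $m^2-1$. Hence \eqref{XK} fails under every additional linear equation that leaves more than one state. If a set as in (iii) contains two distinct pure states, then both dominate $\delta\omega$, so $\delta=0$ and $\cC=\cS_m$. Hence \eqref{XK} also fails for separable states, for states with positive partial transpose and for mixtures of stabilizer states.

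The assumption $m\ge3$ is needed. For $m=2$ and fixed $Z$, every $\|Z-S\|_p$ is a nondecreasing function of $\|Z-S\|_2$ on $\cS_2$, so all convex sets satisfy (i).
\end{remark}

Theorem \ref{rigid} is proved in Section \ref{last}. In the proof of Theorem \ref{upper}, the following inequality replaces \eqref{XK}.

\begin{theorem}\label{cubic}
Let $\cC=\cS_m(\cA,\omega)$. For all $Z\in\bH_m$ and $S\in\cC$,
\begin{equation}\label{cub}
\|\pi_{\cC}(Z)-S\|_3^3\le4\|Z-S\|_\infty^2 .
\end{equation}
If $S$ has rank at most $r$, then $\|\pi_{\cC}(Z)-S\|_p\le4\psi_p(r,\|Z-S\|_\infty)$ for all $p\in[1,\infty]$.
\end{theorem}

After rescaling, \eqref{cub} also applies to the nearest correlation matrix problem \cite{Higham}, with $4m$ in place of $4$. The proof uses the case $p=3$ of an inequality of Ricard \cite{Ricard}, which is short enough to verify here.

\begin{lemma}\label{ric}
If $G,\Lambda\succcurlyeq0$, then $\|G-\Lambda\|_3^3\le\langle G-\Lambda,G^2-\Lambda^2\rangle$.
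\end{lemma}

\begin{proof}
Let $\Delta=G-\Lambda$. Since $-\Delta^2\preccurlyeq\Delta|\Delta|\preccurlyeq\Delta^2$, we have $\|\Delta\|_3^3=\langle\Delta|\Delta|,G-\Lambda\rangle\le\langle\Delta^2,G+\Lambda\rangle$. Now use $2(G^2-\Lambda^2)=\Delta(G+\Lambda)+(G+\Lambda)\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cubic}]
We may assume that $\tau:=\mathcal P_{\cA}(\omega)\in\cC$ is positive definite. Indeed, its support projection $P$ belongs to $\cA$, so every $S'\in\cC$ satisfies $\langle S',I-P\rangle=0$, that is, $S'=PS'P$. Thus $\cC$ is a set of the same form for the algebra $P\cA P$ acting on the range of $P$. Moreover, $\pi_{\cC}(Z)=\pi_{\cC}(PZP)$ and $\|PZP-S\|_\infty\le\|Z-S\|_\infty$.

Put $\eta:=\|Z-S\|_\infty$, $M:=\pi_{\cC}(Z)$, $\Delta:=M-S$ and $V:=Z-S+\eta I$. Then $0\preccurlyeq V\preccurlyeq2\eta I$ and $V-\Delta\in N_{\cC}(M)$. The set $\cC$ is the intersection of the positive semidefinite cone with an affine space that meets its interior. Therefore $V-\Delta=\Lambda-\Theta$, where $\Lambda\in\cA$ is Hermitian, $\Theta\succcurlyeq0$ and $\Theta M=0$. In other words,
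$$
\Delta=G-\Lambda,\qquad G:=V+\Theta\succcurlyeq0 .
$$
Since $M,S\in\cC$, the matrix $\Delta$ is orthogonal to $\cA$. This has two consequences: $\Lambda=\mathcal P_{\cA}(G)\succcurlyeq0$, and $\langle\Delta,\Lambda^2\rangle=0$. By Lemma \ref{ric} and $\Theta M=M\Theta=0$,
$$
\|\Delta\|_3^3\le\langle M-S,G^2\rangle\le\tr(GMG)=\tr(VMV)\le4\eta^2 .
$$
This proves \eqref{cub}.

Next, $\langle Z-M,S-M\rangle\le0$ gives $\|\Delta\|_2^2\le\eta\|\Delta\|_1$. Together with \eqref{cone}, this yields
$$
\|\Delta\|_1\le4r\eta\wedge2,\qquad\|\Delta\|_2^2\le4r\eta^2\wedge2\eta .
$$
By interpolation, $\|\Delta\|_p^p\le4r\eta^p\wedge2\eta^{p-1}$ for $p\in[1,2]$, and $\|\Delta\|_p^p\le4r^{3-p}\eta^2\wedge(2\eta)^{p-1}$ for $p\in[2,3]$. The other terms of $\psi_p$ follow from the monotonicity of $\|\Delta\|_p$ in $p$.
\end{proof}

\begin{remark}\label{example}
The constant in \eqref{cub} cannot be smaller than $1/2$, even with the operator norm on the left. Let $m=2q+2$ and let $\cA$ be spanned by $I$ and $\Pi={\rm diag}(1,0,1,0,\dots)$. For $0<a<1/2$, put $x=\sqrt{a/q}$, $y=1/\sqrt{2q}$, $w=(x,y)^T$ and $w'=(y,-x)^T$. Define matrices with $q+1$ diagonal blocks of size two:
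$$
S={\rm diag}(\tfrac12,0)\oplus{\rm diag}(0,y^2)^{\oplus q},\quad
M={\rm diag}(\tfrac12-a,0)\oplus(ww^*)^{\oplus q},\quad
\Theta=0\oplus(ay^{-2}w'w'^*)^{\oplus q}.
$$
Then $M\in\cS_m(\cA,S)$ and $\Theta M=0$, so $M$ is the projection of $Z=M+a\Pi-\Theta$. Clearly $\|M-S\|_\infty\ge a$. The first block of $Z-S$ is zero, and each of the others is
$$
\begin{pmatrix}x^2&xy+ax/y\\xy+ax/y&-ax^2/y^2\end{pmatrix}\longrightarrow\begin{pmatrix}0&\sqrt2a^{3/2}\\\sqrt2a^{3/2}&-2a^2\end{pmatrix}\quad\text{as }q\to\infty .
$$
The squared norm of the limit is $2a^3(1+o(1))$ as $a\to0$.

This example shows the mechanism behind Theorem \ref{lower}. The projection fits many small off-diagonal perturbations, and positivity makes it add trace $x^2$ in the range of $\Pi$ for each of them. The constraint forces this trace to be taken from the range of $\Pi$, where $S$ has only one nonzero eigenvalue.
\end{remark}

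\begin{remark}
For general affine constraints, nothing better than the Hilbert--Schmidt bound $\sqrt{2\eta}$ holds. Let $m=2q+2$, $\eta=1/(4q)$, $S={\rm diag}(\frac14,\frac14,\eta,\dots,\eta)$ and $E={\rm diag}(\sqrt q,-\sqrt q,1,-1,\dots,1,-1)$. The projection of $S+\eta\sign(E)$ onto $(S+\mathbb RE)\cap\cS_m$ is $S+xE$ with $\eta/2\le x\le\eta$. Its operator norm distance from $S$ is at least $\sqrt\eta/4$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{upper}]
On the event \eqref{op}, apply Theorem \ref{cubic} with $S=\rho$ and with $Z=\hat Z$ or $Z=\check\rho$. The function $\psi_p(r,\cdot)$ is nondecreasing, and $\psi_p(r,60\eps)\le60\psi_p(r,\eps)$.
\end{proof}

For Theorem \ref{lower} we have to show that the measurement noise itself acts like the perturbation in Remark \ref{example}, although neither projection is explicit. Fix the constants
$$
\kappa:=60,\qquad t:=96\kappa^2,\qquad\Gamma:=96\,t\kappa^3 .
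$$

\begin{lemma}\label{key}
Let $m=dk\ge64$ with $2\le d\le k$, and let $\cC$ be a closed convex set with $\cC_d\subset\cC\subset\cC_*$. Let $s,q$ be integers such that
$$
1\le s\le q\le m/8,\qquad4\Gamma^2q^3\eps^2\le s .
$$
Then there is $\rho\in\cC_d$ of rank at most $3q$ such that, with probability at least $1-35/m$, for all $p\in[1,\infty]$,
$$
\|\check\rho_{\cC}-\rho\|_p\wedge\|\tilde\rho_{\cC}-\rho\|_p\gtrsim s^{1/p-1/2}q^{1/2}\eps .
$$
\end{lemma}

\begin{proof}
Put
$$
\mu:=\Gamma\eps\sqrt{q/s},\qquad v:=q\eps^2,\qquad u:=v/\mu .
$$
The assumptions give $\mu\ge\Gamma\eps$ and $q\mu\le1/2$. Hence $q\eps\le1$ and $u=q\mu(\eps/\mu)^2\le\Gamma^{-2}$.

\emph{Step 1: the state.} Write $\bC^d=F_1\oplus F_2$, where $F_1,F_2$ are the eigenspaces of $\sigma_3\otimes I_{d/2}$, and let $\Pi$ be the projection onto $F_1$. Write $\bC^k=L_1\oplus L_2$ with orthogonal summands of equal dimension. Let $d'=d/2$ and $k'=k/2$, and take orthonormal bases $(a_x)$ of $F_i$ and $(f_x)$ of $L_2$. The $m/4$ vectors
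$$
\frac1{\sqrt{d'}}\sum_{x=0}^{d'-1}e^{2\pi\sqrt{-1}\,jx/d'}\,a_x\otimes f_{(x+l)\bmod k'},\qquad0\le j<d',\quad0\le l<k',
$$
form an orthonormal basis of $F_i\otimes L_2$. Since $d'\le k'$, the first marginal of each is the maximally mixed state on $F_i$. Let $P$ be the projection onto the span of $s$ of these vectors for $i=1$. Let $R$ be the projection onto the span of $q$ of them for $i=2$, and let $\chi$ be one more vector of that second basis. Define
$$
\rho:=\frac1{2s}P+\mu R+\Bigl(\frac12-q\mu\Bigr)\chi\chi^* .
$$
Then $\rho\in\cC_d$ and ${\rm rank}(\rho)\le3q$. Let $Q$ be the projection onto $F_1\otimes L_1$. It has rank $m/4$, and $Q\rho=0$. Set
$$
B:=QWR,\qquad H:=B+B^* .
$$
Since $L_1\perp L_2$, we have $\tr_2(H)=0$.

\emph{Step 2: the noise.} We claim that, with probability at least $1-35/m$, the bounds \eqref{op} hold together with
\begin{equation}\label{event}
\|B\|_2^2\ge v/8,\qquad\tr_2(BB^*)\preccurlyeq\kappa^2v\,\Pi/d .
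\end{equation}
We have $B=\sum_jb_j$ with i.i.d.\ centered $b_j=QV_jR$. By \eqref{mom}, $\|b_j\|_2^2\le v/n$, $\E\|b_j\|_2^2=v/(4n)$ and $\E|\langle b_1,b_2\rangle|^2=mn^{-2}\E\|b_2\|_2^2$. The terms of the expansion $\|B\|_2^2=\sum_j\|b_j\|_2^2+2\sum_{i<j}\re\langle b_i,b_j\rangle$ are uncorrelated. Hence $\E\|B\|_2^2=v/4$ and
$$
{\rm Var}(\|B\|_2^2)\le n\E\|b_1\|_2^4+2n^2\E|\langle b_1,b_2\rangle|^2\le v^2\Bigl(\frac1{4n}+\frac1{2qm}\Bigr).
$$
By Chebyshev's inequality, the first bound in \eqref{event} fails with probability at most $16/n+32/m\le33/m$.

The matrix $\tr_2(BB^*)$ is supported in $F_1$. For a unit vector $a\in F_1$, define $J_a:\bC^k\to\bC^m$ by $J_ay=a\otimes y$. Then
$$
\langle\tr_2(BB^*)a,a\rangle^{1/2}=\|J_a^*B\|_2=\sup_T\re\langle W,J_aT\rangle,
$$
where $T$ runs over the $k\times m$ matrices with $T=TR$, range in $L_1$ and $\|T\|_2=1$. The spaces of $a$ and $T$ have total dimension $d/2+kq/2\le kq$. Also $\|J_aT\|_2=1$ and $\|J_aT\|_1\le\sqrt q$. By Lemma \ref{net}, with probability at least $1-e^{-k}$, the supremum over $a$ and $T$ is at most
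$$
7\eps\sqrt{q/d}+8q^{3/2}\eps^2/d\le15\sqrt{v/d}.
$$
Since $k\ge\sqrt m$, we have $e^{-k}+e^{-m}\le2/m$, and the claim follows. The rest of the proof is deterministic and takes place on this event.

\emph{Step 3: a channel that fits the noise.} Let
$$
D:=\frac1\mu BB^*+\frac1\mu\Bigl(\frac{\kappa^2v}d\Pi-\tr_2(BB^*)\Bigr)\otimes\frac{I_k}k-\frac{\kappa^2u}{2s}P .
$$
Since $\tr_2(P)=2s\Pi/d$, we have $\tr_2(D)=0$. The first two terms of $D$ are positive semidefinite. Moreover,
$$
\mu R+tH+t^2\mu^{-1}BB^*=\mu^{-1}(\mu R+tB)(\mu R+tB)^*\succcurlyeq0,
$$
and $t^2\kappa^2u\le1$. It follows that
\begin{equation}\label{test}
\rho+tH+t^2D\in\cC_d .
\end{equation}
The matrix $D$ is a difference of two positive semidefinite matrices of trace $\kappa^2u/2$. Its three terms have operator norms at most $\kappa^2u/q$, $\kappa^2u/m$ and $\kappa^2u/(2s)$. Thus $\|D\|_1\le\kappa^2u$ and $\|D\|_\infty\le2\kappa^2u/s$. By interpolation, $\|D\|_{p'}\le2\kappa^2us^{-1/p}$, where $1/p+1/p'=1$.

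\emph{Step 4: an accurate projection keeps the noise in the direction $H$.} Let $\cC'$ be a closed convex set with $\cC_d\subset\cC'\subset\cS_m$, and let $\|Z-\rho\|_\infty\le\kappa\eps$. Put
$$
M:=\pi_{\cC'}(Z),\qquad\Delta:=M-\rho,\qquad\alpha:=\frac{\|\Delta\|_p}{s^{1/p}\mu}.
$$
By \eqref{test}, $\langle Z-M,tH+t^2D-\Delta\rangle\le0$. By \eqref{cone},
$$
\langle Z-M,\Delta\rangle=\langle Z-\rho,\Delta\rangle-\|\Delta\|_2^2\le2\sqrt{3q}\,\kappa\eps\|\Delta\|_2-\|\Delta\|_2^2\le3\kappa^2v .
$$
By the bounds on $D$,
$$
|\langle Z-M,D\rangle|\le\kappa\eps\|D\|_1+\|\Delta\|_p\|D\|_{p'}\le\kappa^3v/\Gamma+2\kappa^2v\alpha .
$$
Combining these inequalities, we get
\begin{equation}\label{keep}
\langle Z-M,H\rangle\le v\Bigl(\frac{3\kappa^2}t+\frac{t\kappa^3}\Gamma+2t\kappa^2\alpha\Bigr)=v\Bigl(\frac1{24}+2t\kappa^2\alpha\Bigr).
\end{equation}
First use this with $\cC'=\cS_m$, $Z=\hat Z$ and $p=\infty$. Then $\alpha\le\kappa/\Gamma$ by \eqref{op}, so $\langle\hat Z-\check\rho,H\rangle\le v/16$. On the other hand, $\langle\hat Z-\rho,H\rangle=2\|B\|_2^2\ge v/4$. Therefore
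\begin{equation}\label{signal}
\langle Z-\rho,H\rangle\ge3v/16\qquad\text{for both }Z=\hat Z\text{ and }Z=\check\rho .
\end{equation}

\emph{Step 5: the effect of the constraint.} Now let $\cC'=\cC$, let $Z$ be $\hat Z$ or $\check\rho$, and let $p$ be arbitrary. Since $M\in\cC_*$, we have $\langle M,\Pi\otimes I_k\rangle=1/2=\langle\rho,P\rangle$. Also $P+Q\preccurlyeq\Pi\otimes I_k$ and $s\le q$. Hence
$$
\langle M,Q\rangle\le-\langle\Delta,P\rangle\le s^{1-1/p}\|\Delta\|_p=s\mu\alpha,\qquad
\langle M,R\rangle\le q\mu+q^{1-1/p}\|\Delta\|_p\le q\mu(1+\alpha).
$$
Using $\langle\rho,H\rangle=0$ and the Cauchy--Schwarz inequality, we obtain
$$
\langle M-\rho,H\rangle=2\re\tr(M^{1/2}QWRM^{1/2})\le2\|W\|_\infty\sqrt{\langle M,Q\rangle\langle M,R\rangle}\le\kappa\Gamma v\sqrt{\alpha(1+\alpha)} .
$$
Add this to \eqref{keep} and compare with \eqref{signal}:
$$
\frac3{16}\le\frac1{24}+2t\kappa^2\alpha+\kappa\Gamma\sqrt{\alpha(1+\alpha)} .
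$$
Thus $\alpha$ is bounded below by a positive absolute constant. Since $\|\Delta\|_p=\alpha\Gamma s^{1/p-1/2}q^{1/2}\eps$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\eps_0:=1/(2\Gamma)$, $\bar r:=r\wedge\eps^{-1}$ and $q_0:=1\vee\lfloor\bar r/(2\Gamma)\rfloor$. Then $q_0\asymp\bar r$, $3q_0\le r$, $q_0\le m/8$ and $2\Gamma q_0\eps\le1$. We apply Lemma \ref{key} with the following parameters.

For $p\le2$, take $s=q=q_0$. The bound is of order $\bar r^{1/p}\eps=\psi_p(r,\eps)$.

For $2\le p\le3$, take $q=q_0$ and $s=\lceil4\Gamma^2q^3\eps^2\rceil$. Then $s\le q$ and $s\asymp1\vee\bar r^3\eps^2$. The bound is of order $\bar r^{1/2}\eps\wedge\bar r^{3/p-1}\eps^{2/p}=\psi_p(r,\eps)$.

For $p\ge3$, take $s=1$ and $q=q_0\wedge\lfloor(2\Gamma\eps)^{-2/3}\rfloor\asymp r\wedge\eps^{-2/3}$. The bound is of order $r^{1/2}\eps\wedge\eps^{2/3}=\psi_p(r,\eps)$.
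\end{proof}

We end this section with the constrained least squares estimator
$$
\hat\rho_{\cC}\in{\rm argmin}_{S\in\cC}\sum_{j=1}^n(Y_j-\langle S,X_j\rangle)^2 .
$$
The comparison in \cite[Theorem 12]{XK} extends to every closed convex $\cC\subset\cS_m$. Indeed, let $\mathcal L(S):=\frac{m^2}n\sum_j\langle S,X_j\rangle X_j$. The optimality condition for $\hat\rho_{\cC}$ says that $\hat\rho_{\cC}=\pi_{\cC}(\hat Z+\hat\rho_{\cC}-\mathcal L(\hat\rho_{\cC}))$. The map $\pi_{\cC}$ is a contraction in $\|\cdot\|_2$ and $\mathcal L$ is diagonal in the Pauli basis, so
$$
\|\hat\rho_{\cC}-\check\rho_{\cC}\|_2\le2\wedge\max_{i\le m^2}|m^2n_i/n-1|,
$$
where $n_i$ is the number of $j$ with $X_j=E_i$. By Bernstein's inequality and the union bound, the right hand side is $\lesssim\eps\sqrt{\log m}$ with probability at least $1-1/m$. Theorems \ref{upper} and \ref{lower} therefore hold for $\hat\rho_{\cC}$, with other constants and with $1/m$ added to the failure probability, whenever $\psi_p(r,\eps)$ exceeds a sufficiently large multiple of $\eps\sqrt{\log m}$.

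\section{Proof of Theorem \ref{rigid}}\label{last}

It is clear that (ii) implies (i). To pass from (i) to (iii), we show that the support function $h$ of $\cC$ is additive along chains of projections, and then determine it. We begin by reducing all values of $p$ to one statement about the largest eigenvalue. Let
$$
\phi(Z):=\min_{S\in\cC}\lambda_1(Z-S).
$$

\begin{lemma}\label{top}
If (i) holds, then $\lambda_1(Z-\pi_{\cC}(Z))=\phi(Z)$ for all $Z\in\bH_m$.
\end{lemma}

\begin{proof}
For $p=\infty$, apply (i) to $Z+cI$, with $c$ so large that $Z+cI\succcurlyeq S$ for all $S\in\cC$.

Let $p<\infty$ and $M=\pi_{\cC}(Z)$. If $G\in N_{\cC}(M)$, then $M=\pi_{\cC}(M+G)$, so $M$ minimizes $\|M+G-S\|_p^p$ over $S\in\cC$. If $G$ is invertible, then $\|\cdot\|_p^p$ is differentiable at $G$, also for $p=1$, and the first order condition gives $\sign(G)|G|^{p-1}\in N_{\cC}(M)$. This matrix is again invertible. By induction,
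$$
\sign(G)|G|^{(p-1)^j}\in N_{\cC}(M),\qquad j\ge1 .
$$
Let $P$ be the projection onto the top eigenspace of $Z-M$. If $p>2$, take for $G$ a positive definite matrix of the form $Z-M+cI$, scaled to have operator norm one. The sequence above then tends to $P$. If $p<2$, take $G=Z-M+cI$, with $c$ chosen so that $G$ is positive on the range of $P$ and negative definite on its orthogonal complement. The sequence then tends to $2P-I$. In both cases $P\in N_{\cC}(M)$. Therefore, for all $S\in\cC$,
$$
\lambda_1(Z-S)\ge\frac{\langle Z-S,P\rangle}{\tr(P)}\ge\frac{\langle Z-M,P\rangle}{\tr(P)}=\lambda_1(Z-M).
$$
\end{proof}

Lemma \ref{top} concerns only the top of the spectrum. The next lemma extends its conclusion to all spectral projections, by means of an auxiliary minimization over $Z$.

\begin{lemma}\label{chain}
Suppose that (i) holds. Let $e_1,\dots,e_m$ be an orthonormal basis of $\bC^m$, let $P_i=\sum_{j\le i}e_je_j^*$, and let $G=\sum_ix_ie_ie_i^*$ with $x_1\ge\dots\ge x_m$. Then
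\begin{equation}\label{choquet}
h(G)=x_m+\sum_{i=1}^{m-1}(x_i-x_{i+1})h(P_i).
\end{equation}
\end{lemma}

\begin{proof}
It is enough to show that, for all $G\in\bH_m$ and $\theta\in\mathbb R$,
\begin{equation}\label{cut}
h(G)=h(G\wedge\theta)+h((G-\theta)_+).
\end{equation}
Indeed, \eqref{choquet} follows by applying \eqref{cut} to $G\wedge x_i$ and $\theta=x_{i+1}$ for $i=1,\dots,m-1$.

We may assume that $\gamma:=\tr((G-\theta)_+)>0$. Consider
$$
F(Z):=\tfrac12\|Z-\pi_{\cC}(Z)\|_2^2+\gamma\phi(Z)-\langle G,Z\rangle .
$$
This function is continuous. Since $\cC$ is bounded, its first term grows quadratically and the other two at most linearly, so it has a minimizer $Z$. Put $M=\pi_{\cC}(Z)$ and $B=Z-M$. For all $B'\in\bH_m$ and $S\in\cC$,
$$
F(Z)\le F(M+B')\le\tfrac12\|B'\|_2^2+\gamma\lambda_1(B'+M-S)-\langle G,M+B'\rangle .
$$
By Lemma \ref{top}, both inequalities are equalities at $(B',S)=(B,M)$. This pair therefore minimizes the convex function on the right over $\bH_m\times\cC$. The optimality conditions provide $\Sigma\in\partial\lambda_1(B)$ such that
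$$
G=B+\gamma\Sigma,\qquad\Sigma\in N_{\cC}(M).
$$
The subdifferential $\partial\lambda_1(B)$ consists of the density matrices supported in the top eigenspace of $B$. With $\theta':=\lambda_1(B)$, the identity
$$
G-\theta'I=\gamma\Sigma-(\theta'I-B)
$$
thus writes $G-\theta'I$ as a difference of two positive semidefinite matrices whose product is zero. Hence $\gamma\Sigma=(G-\theta')_+$ and $B=G\wedge\theta'$. The function $x\mapsto\tr((G-x)_+)$ is strictly decreasing where it is positive, and it equals $\gamma$ at both $\theta$ and $\theta'$. So $\theta'=\theta$. Finally, $B$ and $\gamma\Sigma$ belong to $N_{\cC}(M)$, and so does their sum $G$. This gives $h(G)=\langle G,M\rangle=h(B)+h(\gamma\Sigma)$, which is \eqref{cut}.
\end{proof}

Formula \eqref{choquet} says that $h$ is a Choquet integral over spectral projections; such functionals of operators were studied in \cite{CMMM}. For vectors, every submodular set function gives a convex functional of this form. For matrices the choice is much more limited, because projections can be rotated continuously. We will use the following theorem of Gleason \cite{Gleason}. \emph{Let $m\ge3$ and let $g$ be a nonnegative function on the unit sphere of $\bC^m$ such that $\sum_ig(e_i)$ has the same value for all orthonormal bases. Then $g(v)=\langle Av,v\rangle$ for some $A\succcurlyeq0$.}

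\begin{lemma}\label{form}
If $m\ge3$ and \eqref{choquet} holds for all $G$, then there are $A\succcurlyeq0$ and $b_1\ge\dots\ge b_m=0$ such that
\begin{equation}\label{support}
h(G)=\langle A,G\rangle+\sum_{i=1}^mb_i\lambda_i(G),\qquad G\in\bH_m .
\end{equation}
\end{lemma}

\begin{proof}
For orthogonal projections $P\preccurlyeq P'$, formula \eqref{choquet} gives
\begin{equation}\label{nested}
h(P+P')=h(P)+h(P').
\end{equation}
Consequently, some point of $\cC$ maximizes both $\langle P,\cdot\rangle$ and $\langle P',\cdot\rangle$.

Fix a unit vector $v$ and $1\le i\le m$. We claim that $h(P+vv^*)-h(P)$ has the same value for all projections $P$ of rank $i-1$ with $Pv=0$. Any two such projections are joined by a smooth path $P(x)$ of such projections. The functions $f_0(x)=h(P(x))$ and $f_1(x)=h(P(x)+vv^*)$ are Lipschitz. Let $x_0$ be an interior point at which both are differentiable, and let $M\in\cC$ be a common maximizer for $P(x_0)$ and $P(x_0)+vv^*$. Then
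$$
f_0(x)\ge\langle P(x),M\rangle,\qquad f_1(x)\ge\langle P(x)+vv^*,M\rangle,
$$
with equalities at $x_0$. It follows that $f_0'(x_0)=\langle P'(x_0),M\rangle=f_1'(x_0)$. Thus $f_1-f_0$ has derivative zero almost everywhere, and the claim follows. Denote the common value by $g_i(v)$.

Let $v\perp w$ be unit vectors and let $i<m$. Choose a projection $P$ of rank $i-1$ that annihilates both. Computing $h(P+vv^*+ww^*)-h(P)$ in the two possible orders gives
$$
g_i(v)+g_{i+1}(w)=g_i(w)+g_{i+1}(v).
$$
So $g_i-g_{i+1}$ takes equal values at orthogonal vectors. Since $m\ge3$, any two unit vectors are orthogonal to a third, and $g_i-g_{i+1}$ is constant. Hence $g_i=g_m+b_i$ for some constants $b_i$ with $b_m=0$.

Now $g_m(v)=1-h(I-vv^*)=\min_{S\in\cC}\langle Sv,v\rangle\ge0$. For every orthonormal basis, telescoping gives $\sum_ig_i(e_i)=h(I)=1$, that is, $\sum_ig_m(e_i)=1-\sum_ib_i$. By Gleason's theorem, $g_m(v)=\langle Av,v\rangle$ with $A\succcurlyeq0$. Therefore
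$$
h(P)=\langle A,P\rangle+b_1+\dots+b_i
$$
for every projection $P$ of rank $i$. Substituting this in \eqref{choquet} and summing by parts yields \eqref{support}.

It remains to order the $b_i$. Let $P_0=0$ and $\tilde P_i=P_{i-1}+e_{i+1}e_{i+1}^*$, so that $P_{i-1}+P_{i+1}=P_i+\tilde P_i$. By \eqref{nested} and the subadditivity of $h$, we have $h(P_{i-1})+h(P_{i+1})\le h(P_i)+h(\tilde P_i)$. This says that $b_{i+1}\le b_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
The support function of $\mathcal O(\sigma)$ is $G\mapsto\sum_i\lambda_i(\sigma)\lambda_i(G)$, see \cite[Chapter III]{Bhatia}. If (i) holds, Lemmas \ref{chain} and \ref{form} give \eqref{support}, and $h(I)=1$ shows that $\delta:=\tr(A)=1-\sum_ib_i\in[0,1]$. Choose $\omega,\sigma\in\cS_m$ with $A=\delta\omega$ and ${\rm diag}(b_1,\dots,b_m)=(1-\delta)\sigma$. The compact convex sets $\cC$ and $(1-\delta)\mathcal O(\sigma)+\delta\omega$ have the same support function, which proves (iii).

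Conversely, suppose that (iii) holds. Then $h$ is the sum of a linear function and a linear combination of ordered eigenvalues, so it satisfies \eqref{choquet}. Let $M=\pi_{\cC}(Z)$ and write $G=Z-M$ as in Lemma \ref{chain}. Since $\langle G,M\rangle=h(G)$, formula \eqref{choquet} forces $\langle P_i,M\rangle=h(P_i)$ whenever $x_i>x_{i+1}$. For such $i$ and any $S\in\cC$, Ky Fan's maximum principle gives
$$
\sum_{j\le i}\lambda_j(Z-S)\ge\langle P_i,Z-S\rangle\ge\langle P_i,Z-M\rangle=\sum_{j\le i}x_j .
$$
The two outer sums are equal for $i=0$ and $i=m$. The left one is concave in $i$, and the right one is affine between consecutive indices already covered, so the inequality holds for all $i$. Thus the eigenvalues of $Z-M$ are majorized by those of $Z-S$. A unitarily invariant norm on $\bH_m$ is a symmetric convex function of the eigenvalues, and (ii) follows.
\end{proof}

\section{Comments on the computation and choice of the estimator}

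For the sets in Theorem \ref{rigid}(iii), the projection is about as easy to compute as $\pi_{\cS_m}$. One diagonalizes $Z-\delta\omega$ and projects its vector of eigenvalues onto the convex hull of the permutations of the spectrum of $(1-\delta)\sigma$. The estimator $\check\rho_{\cC}$ then satisfies \eqref{free}, by the same proof as for $\check\rho$.

For any other closed convex set $\cC$, the rates \eqref{free} can still be attained by an estimator with values in $\cC$. Take
$$
\bar\rho_{\cC}\in{\rm argmin}_{S\in\cC}\|\hat Z-S\|_\infty .
$$
Then $\|\bar\rho_{\cC}-\rho\|_\infty\le2\|W\|_\infty$ for $\rho\in\cC$, and \eqref{free} follows from \eqref{cone} and interpolation. The loss in Theorem \ref{lower} is therefore caused by the use of the Hilbert--Schmidt distance. For Choi matrices, computing $\bar\rho_{\cC}$ is a semidefinite program. The results above show when this additional work improves the worst case guarantee: $\psi_p$ and $\varphi_p$ coincide for $p\le2$, their rank free versions coincide for $p\le3$, and both comparisons fail beyond these values. Corrections based on other distances, such as the closed form Bures projection onto a prescribed marginal \cite{AT}, are not covered by our lower bound.

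\end{document}
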